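# Spurious Switching in Time-Varying Matrix Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-valued economic series observed over long periods are often highly persistent. When local principal component analysis is applied to them, the estimated loadings sometimes exchange order, and such switches are read as structural change. We ask how many switches are detected when the factor matrix is integrated and the loadings do not change at all. With bandwidth $h$, the number among the leading eigenvectors is of order $\log(1/h)$, and we derive its limiting distribution. For a $k\times r$ factor with isotropic increments, the limit is a Gamma law with an explicit scale and shape $d(d-1)$, where $d=\min(k,r)$. We also treat arbitrary nonsingular increment covariances, and show that the switches come in bursts and occur simultaneously in rows and columns. The proofs rest on an extension of the Kallianpur–Robbins law to Brownian motion near an algebraic cone of codimension two.

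## 1 Introduction

Trade flows between countries and panels of firm characteristics are recorded as sequences of matrices, often for decades. Over such spans the relations among rows and columns may change, and the series may also wander far from their starting values. This paper shows how the second feature can be mistaken for the first.

Matrix factor models were introduced by Wang, Liu and Chen (2019), and Chen and Fan (2023) developed inference based on principal component analysis (PCA). Chen, Chen, Bolivar and Chen (2024), CCBC below, let the loadings vary smoothly and estimate them by local PCA, as Su and Wang (2017) did for vectors. Building on Motta, Wu and Pourahmadi (2023), they propose a statistic that locates the dates at which two eigenvectors exchange order. Their theory assumes mixing factors with bounded moments. They note that the factor in their trade application is nonstationary, and they find several switches there.

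Persistence is known to mislead PCA. Onatski and Wang (2021) show that integrated panels exhibit factors even when there are none. Chen, Giannerini, Goracci and Trapani (2025) estimate matrix factor models with genuine stochastic trends. Both papers use the full sample. To our knowledge, the switching of local eigenvectors under integrated factors has not been studied.

In this paper, we determine how often the CCBC statistic reports a switch when the factor is integrated. One might expect that it never does. A repeated eigenvalue is a condition of codimension two (von Neumann and Wigner 1929), and the singular values of a Brownian matrix never collide (Bru 1989). They do come arbitrarily close, however, and a kernel estimator cannot tell a near miss from a crossing. For isotropic increments we prove

$$
\frac{\text{number of switches among the first } d \text{ eigenvectors}}{\log(1/h)}\ \Rightarrow\ c_0\,\mathrm{Gamma}\big(d(d-1)\big),
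$$

where the test is run once per bandwidth. The constant $c_0$ depends only on the kernel and the threshold.

The closest probabilistic results concern linear subspaces. Kallianpur and Robbins (1953) and Erdős and Taylor (1960) found exponential limits for planar occupation times. Knight (1993) outlined an extension to pairwise encounters of planar Brownian motions, and Lygkonis and Zygouras (2022) proved one for random walks. Le Gall and Yor (1990) studied the related windings around curves in space. The set of matrices with a repeated singular value is in general curved and singular. We prove that occupation times near any algebraic cone of codimension two converge to a Gamma random measure, whose shape is the normalized spherical volume of the cone. Our volume $d(d-1)$ is the rectangular counterpart of the value $\binom k2$ found by Breiding, Kozhasov and Lerario (2018) for symmetric matrices.

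Section 2 presents the model and Section 3 the detection procedure. Section 4 gives the main results, Section 5 states the occupation theorem, and Section 6 concludes. Proofs are in the Appendix.

## 2 Matrix Factor Models with Integrated Factors

We observe $p\times q$ matrices

$$
Y_t=R_tF_tC_t^\top+E_t,\qquad t=1,\dots,T, \tag{2.1}
$$

where $F_t$ is a $k\times r$ factor, $R_t$ and $C_t$ are nonrandom loadings, and $E_t$ is noise. The factor is integrated, in the sense that it is close to a matrix Brownian motion. The leading case is that of constant loadings.

The ranks $k$ and $r$ are fixed, and $d=\min(k,r)\ge2$ except in Theorem 4. The dimensions $p\ge k$ and $q\ge r$ may be fixed or may grow. We write $\|\cdot\|$ for the spectral norm and $\sigma_1\ge\dots\ge\sigma_d$ for singular values.

The case $k=r=2$ shows the mechanism. Write

$$
F=\begin{pmatrix}z_1+w_1& w_2-z_2\\ w_2+z_2& z_1-w_1\end{pmatrix},\qquad z,w\in\mathbb R^2 .
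$$

The singular values coincide exactly when $z=0$ or $w=0$, and the leading left singular vector has angle $(\arg z+\arg w)/2$. If the entries of $F$ are independent standard Brownian motions, then $z$ and $w$ are independent planar Brownian motions. When either passes close to the origin, its argument can change quickly by about $\pi$. The singular vectors then turn through a right angle and appear to have switched.

## 3 Detection of Switches

Let $K$ be a kernel and $h$ a bandwidth. Put $m=Th$, taken to be an integer, and $n=1/h$. The one-sided scatter matrices of CCBC are, up to scale,

$$
\widehat M_t^+=\sum_{j=0}^{m}K(j/m)Y_{t+j}Y_{t+j}^\top,\qquad
\widehat M_t^-=\sum_{j=1}^{m}K(j/m)Y_{t-j}Y_{t-j}^\top .
$$

Let $\hat u_i^\pm$ be their unit eigenvectors, in decreasing order of eigenvalue. The statistic for a switch between positions $i$ and $i+1$ is

$$
\mathcal T_{i,t}=2\big[(\hat u_i^{-\top}\hat u_{i+1}^+)^2+(\hat u_{i+1}^{-\top}\hat u_i^+)^2\big]. \tag{3.1}
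$$

It equals $0$ when the eigenvectors agree and $4$ when they are exchanged. The column statistic is defined in the same way from $Y_t^\top$.

Fix a threshold $\tau=4\sin^2(\alpha/2)$ with $0<\alpha<\pi$, and call $t$ *flagged* if $\mathcal T_{i,t}>\tau$. The test is run at the dates $m+g,m+2g,\dots$ up to $T-m$. The integer spacing $g\in[1,m]$ may depend on $T$. Define

$$
N_i=\frac gm\,\#\{\text{test dates } t:\ \mathcal T_{i,t}>\tau\}. \tag{3.2}
$$

For $g=m$, this is the number of detected switches. For $g=1$, it is the total length, in bandwidths, of the maximal runs of flagged dates, which CCBC call coalescing regions.

## 4 Theory

**Assumption 1 (Loading matrices).** For all $s$ and $t$, we have $R_t^\top R_t=pI_k$, $C_t^\top C_t=qI_r$ and
$$p^{-1/2}\|R_t-R_s\|+q^{-1/2}\|C_t-C_s\|\le L_0|t-s|/T,$$
where $L_0$ is a constant.

**Assumption 2 (Factor and noise matrices).** There is a $k\times r$ Brownian motion $W$, with $W(0)=0$ and fixed positive definite covariance $\Omega=\mathrm{Cov}(\mathrm{vec}\,W(1))$, such that
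$$\eta_T:=m^{-1/2}\max_{t\le T}\big\{\|F_t-W(t)\|+(pq)^{-1/2}\|E_t\|\big\}\to0\quad\text{in probability.}$$

**Assumption 3 (Kernel and bandwidth).** $K$ is a symmetric Lipschitz density on $[-1,1]$. Moreover $h\to0$ and $Th/\log T\to\infty$.

For constant loadings, Assumption 1 is a normalization. Assumption 2 is mild under the CCBC condition $Th^3\to\infty$, which gives $\sqrt m\gg T^{1/3}$. A centered random walk with four moments can be coupled to $W$ with error $o(T^{1/4})$ (Einmahl 1989). Noise entries with bounded eighth moments contribute $O_p(T^{1/8})$, whatever their dependence.

To describe the limit, give $\mathbb R^{k\times r}$ the norm $|y|^2=\mathrm{vec}(y)^\top\Omega^{-1}\mathrm{vec}(y)$. Then $W$ is a standard Brownian motion in dimension $\nu=kr$. Distances, spheres and volumes refer to this norm, while singular values keep their usual meaning.

Let $\Delta$ be the cone of matrices with a repeated singular value. Let $\mathcal S_i$ be the set of $x$ with $|x|=1$, $\sigma_d>0$ and $\sigma_i=\sigma_{i+1}$ as the only tie. On $\mathcal S=\bigcup_{i<d}\mathcal S_i$, let $\mu$ be $(\nu-3)$-dimensional volume divided by the volume of the unit $(\nu-3)$-sphere. This measure is finite.

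For $x\in\mathcal S_i$ with singular vectors $u_j,v_j$, define

$$
\pi_x(b)=\tfrac1{\sqrt2}\big(u_i^\top bv_i-u_{i+1}^\top bv_{i+1},\ \ u_i^\top bv_{i+1}+u_{i+1}^\top bv_i\big),\qquad
\Sigma_x=\mathrm{Cov}\,\pi_x(W(1)).
$$

A different choice of singular vectors changes $\pi_x$ by an orthogonal map of $\mathbb R^2$. Finally, with $\bar K(v)=2\int_v^1K$, put

$$
c_0=\frac{\pi-\alpha+\sin\alpha\cos\alpha}{\pi\sin^2\alpha}\int_0^1\bar K(v)^2dv,\qquad
c(x)=c_0\,\frac{\operatorname{tr}\Sigma_x}{2\sqrt{\det\Sigma_x}} . \tag{4.1}
$$

The function $c$ is bounded and satisfies $c\ge c_0>0$.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(i) For all $\gamma_1,\dots,\gamma_{d-1}\ge0$,*
$$
\mathbb E\exp\Big(-\sum_{i<d}\frac{\gamma_iN_i}{\log n}\Big)\to\prod_{i<d}\exp\Big(-\int_{\mathcal S_i}\log\{1+\gamma_ic(x)\}\,\mu(dx)\Big).
$$

*(ii) For $i<d$, the number of test dates at which the row and column flags disagree, multiplied by $g/m$, is $o_p(\log n)$.*

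*(iii) If $g=1$ and $i<d$, the number $\mathcal M_i$ of coalescing regions satisfies $(\log n)/\mathcal M_i=O_p(1)$.*

Theorem 1 shows that spurious switches grow without bound, and that the counts for different pairs are asymptotically independent. The limit is the same whether the loadings in Assumption 1 are constant or moving.

CCBC use a threshold based on interquartile ranges of the statistics. When $k\le r$, Theorem 1 implies that these ranges tend to zero in probability. With probability tending to one, their rule therefore flags every date that ours does.

**Theorem 2.** *Suppose Assumptions 1–3 hold with $\Omega=I$. Then the variables $N_i/(c_0\log n)$, $i<d$, converge jointly to independent Gamma variables with unit scale and shapes $\theta_i=\mu(\mathcal S_i)$. Moreover $\sum_{i<d}\theta_i=d(d-1)$, so that*
$$
\frac{N_1+\dots+N_{d-1}}{c_0\log n}\ \Rightarrow\ \mathrm{Gamma}\big(d(d-1)\big).
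$$

For the Epanechnikov kernel and $\tau=2$, formula (4.1) gives $c_0=33/280$. With a $4\times4$ factor, the size selected in the trade application, the total count divided by $\log(1/h)$ has a limit with mean $99/70$.

The growth in Theorem 1 comes from dates $t=o(T)$, when the factor is small. The next result describes the rest of the sample. For $0<a<1$, let $N_i(a)$ be the part of (3.2) with $t\ge aT$.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $P(\eta_T>\eta)=o(1/\log n)$ for each $\eta>0$. Then, for $i<d$ and $v>0$,*
$$
\log n\cdot P\{N_i(a)>v\log n\}\to\log(1/a)\int_{\mathcal S_i}e^{-v/c(x)}\mu(dx).
$$

The extra condition holds for a Gaussian random walk when the noise has bounded eighth moments and $Th^3\to\infty$. Theorem 3 says that late switches come in bursts. The probability of a burst decays only like $1/\log n$, and a single burst is as large in order as the count for the whole sample.

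When $k>r$, some pairs remain, and they behave differently.

**Theorem 4.** *Suppose Assumptions 1–3 hold and $k>r\ge1$.*

*(i) $N_r=O_p(\log n)$ if $k=r+1$, and $N_r=O_p(1)$ if $k\ge r+2$.*

*(ii) If $\Omega=I$ and $r<i<k$, then $N_i/n\to P\{2(O_{12}^2+O_{21}^2)>\tau\}$ in probability, where $O$ is a Haar orthogonal matrix of order $k-r$.*

Beyond position $r$, a positive fraction of all dates is thus flagged. For $k=r+2$ the fraction is $1-\alpha/\pi$. Part (ii) includes vector factor models, for which $r=1$. The Gamma law requires $d\ge2$ and is specific to matrix data.

## 5 Occupation Times near a Cone

In this section $B$ is a standard Brownian motion in $\mathbb R^\nu$, $\nu\ge3$, started at zero. Let $\Delta^\bullet\subset\Delta$ be any real algebraic cones such that $\dim\Delta^\bullet\le\nu-3$ and $\Delta\setminus\Delta^\bullet$ is a smooth submanifold of dimension $\nu-2$. Let $\mathcal S$ be the intersection of this submanifold with the unit sphere. Define $\mu$ as in Section 4, and let $\mathcal N_x$ be the normal plane at $x\in\mathcal S$.

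Write $\omega_s(v)=B(s+v)-B(s)$ for $0\le v\le2$, and $|\omega|=\sup_v|\omega(v)|$. Consider a function $f(x,\xi,\omega)\ge0$ of $x\in\mathcal S$, $\xi\in\mathcal N_x$ and a path $\omega$. We call it *admissible* if it is bounded and continuous, and vanishes unless $x$ lies in a fixed compact subset of $\mathcal S$ and $|\xi|,|\omega|\le\rho$ for a fixed $\rho$.

Take $\lambda_0$ large. For $\lambda>\lambda_0$ and $(x,\xi)$ in this range, $\lambda x$ is the unique point of $\Delta$ nearest to $\lambda x+\xi$. Put $\psi_s(f)=f(x,\xi,\omega_s)$ if $B(s)=\lambda x+\xi$ has this form, and $\psi_s(f)=0$ otherwise. For any sequence $\delta=\delta_n\in(0,1]$, define

$$
S_n(f)=\delta\sum_{s\in\delta\mathbb N,\ s\le n-2}\psi_s(f),\qquad
c_f(x)=\frac1{2\pi}\int_{\mathcal N_x}\mathbb Ef(x,\xi,\omega_0)\,d\xi .
$$

Let $S_n(f,a)$ be the part of the sum with $s\ge an-1$.

**Theorem 5.** *Let $f$ be admissible, $0<a<1$ and $v>0$. As $n\to\infty$,*
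$$
\mathbb E\,e^{-S_n(f)/\log n}\to\exp\Big(-\int\log(1+c_f)\,d\mu\Big),
$$
$$
\log n\cdot P\{S_n(f,a)>v\log n\}\to\log(1/a)\int_{\{c_f>0\}} e^{-v/c_f}d\mu .
$$

The first limit is the Laplace transform of $\int c_f\,d\Gamma$, where the random measure $\Gamma$ gives independent $\mathrm{Gamma}(\mu(A))$ masses to disjoint sets $A$. A linear subspace has $\mu(\mathcal S)=1$, which corresponds to the exponential law of Kallianpur and Robbins. For symmetric $k\times k$ matrices with a repeated eigenvalue, the volume formula of Breiding et al. (2018) gives total shape $\binom k2$. This describes near-collisions in real Dyson Brownian motion.

## 6 Conclusion

With an integrated factor, local PCA follows the singular vectors of the current factor matrix. Their near-collisions are reported as switches, and we have found the limiting law of their number. Spurious switches concentrate early in the sample, arrive in bursts, and appear in rows and columns at the same dates. These features can be checked before a switch is given an economic interpretation.

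The results do not show that any particular empirical switch is spurious, and we have not reanalyzed the trade data. The asymptotics are logarithmic, and their finite-sample accuracy has not been examined. Deterministic trends and the exact law of $N_r$ for $k=r+1$ are not covered.

## Appendix: Proofs

Constants implied by $\lesssim$ and $O(\cdot)$ never depend on $T,h,g,p$ or $q$.

### A.1 Tube estimates

We use the following theorem (Wongkew 1993; Basu and Lerario 2023, Theorem 1.1). Let $Z\subset\mathbb R^\nu$ be real algebraic of dimension at most $\nu-j$, and let $0<\epsilon\le L$. Inside any ball of radius $L$,

$$
\mathrm{vol}\{y:\operatorname{dist}(y,Z)\le\epsilon\}\lesssim\epsilon^jL^{\nu-j}. \tag{A.1}
$$

The constant depends only on $\nu$ and the degrees of the defining polynomials.

**Lemma 1.** *(a) For such $Z$, uniformly in $y$, $s$ and $\rho$,*
$$P\{\operatorname{dist}(y+B(s),Z)\le\rho\}\lesssim(\rho/\sqrt s)^j.$$

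*(b) If $\rho/\sqrt s\le\epsilon\le1$, then*
$$P\{\operatorname{dist}(B(s),\Delta)\le\rho,\ \operatorname{dist}(B(s),\Delta^\bullet)\le\epsilon|B(s)|\}\lesssim\epsilon\rho^2/s.$$

*Proof.* By scaling take $s=1$. Cover $\mathbb R^\nu$ by unit balls with centers $b$ on a lattice. The maxima of the Gaussian density on these balls are summable, even after multiplication by $1+|b|$. Part (a) follows from (A.1).

For (b), put $\epsilon_b=\epsilon(1+|b|)$. It suffices to show that the event has volume $\lesssim\epsilon_b\rho^2$ in the ball at $b$. If $\epsilon_b>1/2$, this follows from (A.1). Otherwise, (A.1) and a packing argument cover the $\epsilon_b$-neighborhood of $\Delta^\bullet$ in this ball by $O(\epsilon_b^{3-\nu})$ balls of radius $\epsilon_b$. Each meets the $\rho$-neighborhood of $\Delta$ in volume $O(\rho^2\epsilon_b^{\nu-2})$. ∎

### A.2 Proof of Theorem 5

We use the moment method of Darling and Kac (1957). Separating time gaps on a logarithmic scale is also central in Caravenna, Sun and Zygouras (2017) and Lygkonis and Zygouras (2022).

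**Step 1: one visit.** Let $Q_f(y,s)$ be the mean of $\psi_s(f)$ when $B$ starts at $y$. Lemma 1(a) gives $Q_f(y,s)\lesssim(1+s)^{-1}$. We claim that, as $s\to\infty$,

$$
sQ_f(y,s)\to\int c_f\,d\mu\qquad\text{if } |y|/\sqrt s\to0, \tag{A.2}
$$

$$
sQ_f(y,s)\to c_f(x)\qquad\text{if } |y|/\sqrt s\to\infty,\ \operatorname{dist}(y,\Delta)=O(1),\ y/|y|\to x\in\mathcal S. \tag{A.3}
$$

By homogeneity, the tubular map $(z,\xi)\mapsto z+\xi$ has Jacobian $1+O(1/|z|)$ on the support of $f$. Let $\varphi$ be the standard Gaussian density and $dz$ surface measure. Rescaling $z$ by $\sqrt s$ gives

$$
sQ_f(y,s)=\int_{\Delta}\int_{\mathcal N_{z/|z|}}\varphi\Big(z+\frac{\xi-y}{\sqrt s}\Big)\,\mathbb Ef\Big(\frac z{|z|},\xi,\omega_0\Big)J_s(z,\xi)\,d\xi\,dz .
$$

Here $J_s$ is bounded, vanishes for $|z|\sqrt s\le\lambda_0$, and tends to one as $|z|\sqrt s\to\infty$.

In polar coordinates, $\int_\Delta\varphi(z)H(z/|z|)\,dz=(2\pi)^{-1}\int H\,d\mu$. Dominated convergence now proves (A.2), and this argument does not need $f$ to be continuous.

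In (A.3), the set $\Delta-y/\sqrt s$ converges smoothly on compact sets to the tangent space at $x$. The integral of $\varphi$ over that space is $1/(2\pi)$. By (A.1), the contribution from outside a large ball is uniformly small. Continuity of $f$ gives (A.3).

Apply (A.2) to indicators of $\{x\in\mathcal K,|\xi|\le1\}$ with $\mathcal K$ compact. Lemma 1(a) shows that $\mu$ is finite, and Lemma 1(b) then gives

$$
sP\{\operatorname{dist}(B(s),\Delta)\le1\}\to\mu(\mathcal S)/2. \tag{A.4}
$$

**Step 2: several visits.** Take admissible $f_1,\dots,f_\ell$ and times $t_j=s_1+\dots+s_j$, with $s_j\ge0$. When $s_j\ge3$, apply the Markov property at $t_{j-1}+2$. Otherwise use boundedness. This gives

$$
\mathbb E\prod_j\psi_{t_j}(f_j)\lesssim\prod_j(1+s_j)^{-1}. \tag{A.5}
$$

Suppose that $\log s_j/\log n\to e_j$, with distinct $e_j\in(0,1]$. Divide $1,\dots,\ell$ into consecutive blocks, starting a new block whenever $e_j$ exceeds all earlier exponents. We claim that

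$$
s_1\cdots s_\ell\ \mathbb E\prod_j\psi_{t_j}(f_j)\to\prod_{\text{blocks }I}\int\prod_{j\in I}c_{f_j}\,d\mu. \tag{A.6}
$$

For $\ell=1$ this is (A.2), and we proceed by induction. Let $j^*$ index the largest exponent. Choose $e$ strictly between the two largest exponents, and put $L=n^{e/2}$.

Suppose first that $j^*=\ell$. Then $|B(t_{\ell-1}+2)|\le L$, except with probability smaller than every power of $1/n$. Since $L=o(\sqrt{s_\ell})$, (A.2) shows that the conditional mean of $s_\ell\psi_{t_\ell}(f_\ell)$ is $\int c_{f_\ell}d\mu+o(1)$, uniformly on this event. The induction hypothesis and (A.5) give (A.6).

Suppose next that $j^*<\ell$. We first discard the event $|B(t_{\ell-1})|\le L$. Up to a probability smaller than every power of $1/n$, this event implies $|B(t_{j^*})|\le2L$. Under that restriction, (A.1) improves the $j^*$-th factor in (A.5) to $O(s_{j^*}^{-\nu/2}L^{\nu-2})=o(1/s_{j^*})$. The event is therefore negligible in (A.6).

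On its complement, whenever $\psi_{t_{\ell-1}}(f_{\ell-1})\ne0$, let $x$ be the direction of the nearest point of $\Delta$ at time $t_{\ell-1}$. By (A.3) and compactness, the conditional mean of $s_\ell\psi_{t_\ell}(f_\ell)$ is $c_{f_\ell}(x)+o(1)$, uniformly. We may thus delete the last factor and replace $f_{\ell-1}$ by the admissible function $\tilde f=f_{\ell-1}c_{f_\ell}$. Since $c_{\tilde f}=c_{f_{\ell-1}}c_{f_\ell}$, induction proves (A.6).

**Step 3: summation.** Expand $\mathbb ES_n(f)^\ell$ over ordered times. By (A.5), terms with a gap below $3$ or above $n/(2\ell)$ contribute $O((\log n)^{\ell-1})$. Write the remaining sum as an integral over $(e_1,\dots,e_\ell)\in(0,1)^\ell$, using $s_j=\delta\lceil n^{e_j}/\delta\rceil$.

Each ordering of the exponents has volume $1/\ell!$, which cancels the factor $\ell!$ from ordering the times. By (A.5), (A.6) and dominated convergence,

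$$
\frac{\mathbb ES_n(f)^\ell}{(\log n)^\ell}\to\sum_{\text{permutations}}\ \prod_{\text{blocks }I}\int c_f^{|I|}d\mu
=\sum_{\mathcal P}\prod_{I\in\mathcal P}(|I|-1)!\int c_f^{|I|}d\mu ,
$$

where $\mathcal P$ ranges over set partitions of $\{1,\dots,\ell\}$. The equality is Foata's bijection: cut a permutation before each left-to-right maximum and read the pieces as cycles.

These are the moments of a law with cumulants $(j-1)!\int c_f^j\,d\mu$. Its moment generating function is $\exp\{-\int\log(1-zc_f)\,d\mu\}$, which is finite near zero. The law is determined by its moments, and the first assertion follows.

For $S_n(f,a)$, write $s_1=un$ with $a<u<1$, and treat the other gaps as before. Now $e_1=1$, so there is only one block. Hence

$$
\mathbb ES_n(f,a)^\ell/(\log n)^{\ell-1}\to\ell!\,\log(1/a)\int c_f^\ell\,d\mu,\qquad \ell\ge1 .
$$

The finite measures $w\log n\cdot P\{S_n(f,a)/\log n\in dw\}$ therefore converge in all moments to the measure with density
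$$\log(1/a)\int_{\{c_f>0\}} (w/c_f)e^{-w/c_f}d\mu.$$
This measure has an exponential tail, so the convergence is also weak. Integrating $w^{-1}1\{w>v\}$ gives the second assertion. ∎

### A.3 Eigenvectors near the collision set

We return to the cone $\Delta$ of Section 4. It is the zero set of the discriminant of the $d\times d$ Gram matrix $G$. Let $\Delta^\bullet$ be its subset where $\sigma_d=0$ or there is a second tie. This set is algebraic, because a second tie means that $I,G,\dots,G^{d-2}$ are linearly dependent.

The singular value decomposition has $\nu$ parameters. A tie removes one parameter and makes one rotation redundant, and each further equality removes another parameter. Thus $\dim\Delta^\bullet\le\nu-3$.

Let $x\in\mathcal S_i$ have repeated singular value $\sigma$. For $y$ near $x$, choose a smooth orthonormal basis $U(y)$ for the spectral subspace of $yy^\top$ in positions $i,i+1$. Locally, $\Delta$ is the zero set of the traceless part of $U(y)^\top yy^\top U(y)$. The derivative at $x$ of the first row of this traceless matrix is $\sqrt2\sigma\pi_x$, which is onto. So $\Delta\setminus\Delta^\bullet$ is smooth of codimension two, with tangent space $\ker\pi_x$, and Theorem 5 applies.

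Put $B(s)=W(ms)/\sqrt m$ and $\delta=g/m$. A test date $t$ corresponds to $s=t/m-1\in\delta\mathbb N$. With $\bar R=R_t/\sqrt p$ and $\bar C=C_t/\sqrt q$, we have, for $|j|\le m$,

$$
X_j:=\frac{Y_{t+j}}{\sqrt{pqm}}=\bar R\{B(s)+\omega_s(1+j/m)\}\bar C^\top+D_j,\qquad
\|D_j\|\le\eta_T+L_0h\max_{[0,n]}\|B\| .
$$

For $0<\eta\le1$, let $\mathcal G_\eta$ be the event that this bound is at most $\eta$ and that $B$ oscillates by at most $\eta$ on every subinterval of $[0,n]$ of length $1/m$. Gaussian tail bounds and Assumption 3 give

$$
P(\mathcal G_\eta^c)\le P(\eta_T>\eta/2)+o(1/\log n). \tag{A.7}
$$

Normalize the kernel weights $w_j^\pm$ to sum to one on each side. The matrices $M^\pm=\sum_jw_j^\pm X_jX_j^\top$ have the same eigenvectors as $\widehat M_t^\pm$. On $\mathcal G_\eta$, the weighted average of $\omega_s(1+j/m)$ differs by $O(\eta+|\omega_s|/m)$ from

$$
Z^\pm(\omega_s)=\int_0^12K(v)\,\omega_s(1\pm v)\,dv .
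$$

**Lemma 2.** *Set $\sigma_{d+1}=0$. On $\mathcal G_\eta$, for $i\le\min(d,k-1)$,*
$$\mathcal T_{i,t}\,\{\sigma_i(B(s))-\sigma_{i+1}(B(s))\}^2\lesssim(1+|\omega_s|)^2.$$

*Proof.* Place the matrices $(w_j^\pm)^{1/2}X_j$ side by side. The result is within $\varrho\lesssim1+|\omega_s|$, in spectral norm, of a matrix with the same nonzero singular values and left singular vectors as $\bar RB(s)$.

By Wedin's (1972) theorem, a perturbation of norm $\varrho$ moves the projection on the first $i$ left singular vectors by $O(\varrho/(\sigma_i-\sigma_{i+1}))$. The corresponding projections $P^\pm$ of $M^\pm$ therefore differ by at most this order. Both inner products in (3.1) are bounded by $\|P^+-P^-\|$. ∎

Consequently there is a constant $c_1$ such that, on $\mathcal G_\eta$, any row or column flag with $i<d$ implies the event

$$
A_s=\{\operatorname{dist}(B(s),\Delta)\le c_1(1+|\omega_s|)\}.
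$$

Since $\omega_s$ is independent of $B(s)$, Lemma 1(a) gives $P(A_s)\lesssim(1+s)^{-1}$, from any starting point.

**Lemma 3.** *Fix a compact set $\mathcal K\subset\mathcal S_i$ and $\rho,\epsilon>0$. Suppose $B(s)=\lambda x+\xi$, with $x\in\mathcal K$, $\lambda$ large and $|\xi|,|\omega_s|\le\rho$. Suppose both vectors $\zeta^\pm=\pi_x(\xi+Z^\pm(\omega_s))$ have length at least $\epsilon$. Then, on $\mathcal G_\eta$,*
$$
\mathcal T_{i,t}=4\sin^2\{\angle(\zeta^-,\zeta^+)/2\}+O(\eta'),\qquad \eta'=\eta+m^{-1}+\lambda^{-1},
$$
*and $\mathcal T_{i',t}=O(\lambda^{-2})$ for every other $i'<d$. The same statements hold for the column statistics.*

*Proof.* The claim for $i'\ne i$ follows from Lemma 2. For the main claim, fix one side and put $b=\xi+Z^\pm$. Then

$$
\lambda^{-2}M=\bar Rxx^\top\bar R^\top+\lambda^{-1}H,\qquad H=\bar R(xb^\top+bx^\top)\bar R^\top+O(\eta').
$$

Let $U=(u_i,u_{i+1})$ and $V=(v_i,v_{i+1})$. The first term has the double eigenvalue $\sigma^2$ on the span of $\bar RU$, separated from its other eigenvalues uniformly on $\mathcal K$.

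For $j=i,i+1$, the $j$-th eigenvalue of $\lambda^{-2}M$ is therefore $\sigma^2+\beta_j/\lambda$ with $\beta_j=O(1)$. Its eigenvector is $\hat u_j=\bar RU\hat a_j+O(1/\lambda)$, where $\hat a_j=U^\top\bar R^\top\hat u_j$. Multiplying the eigenvalue equation by $U^\top\bar R^\top$ yields

$$
H_0\hat a_j=\beta_j\hat a_j+O(\eta'),\qquad H_0=\sigma(U^\top bV+V^\top b^\top U).
$$

The traceless part of $H_0$ is
$$\sqrt2\,\sigma\begin{pmatrix}\zeta_1&\zeta_2\\\zeta_2&-\zeta_1\end{pmatrix}.$$
Its eigenvalue gap is at least $2\sqrt2\sigma\epsilon$, and its leading eigenvector has angle $\frac12\arg\zeta$.

The vectors $\hat a_i,\hat a_{i+1}$ are orthonormal up to $O(1/\lambda)$, and $\beta_i\ge\beta_{i+1}$. Up to sign, they are thus within $O(\eta')$ of the first and second eigenvectors of $H_0$. Substitution in (3.1) proves the formula. Transposing the data exchanges $U$ with $V$ and $b$ with $b^\top$, which leaves $H_0$ unchanged. ∎

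### A.4 Proofs of Theorems 1 and 3

**The local constant.** Let $\chi(x,\xi,\omega)=1\{\angle(\zeta^-,\zeta^+)>\alpha\}$. By the inscribed angle theorem, the points from which a segment of length $l$ subtends an angle above $\alpha$ form two circular segments. Their total area is

$$
l^2\,\frac{\pi-\alpha+\sin\alpha\cos\alpha}{2\sin^2\alpha}.
$$

For the segment joining $\pi_xZ^-$ and $\pi_xZ^+$, we have $\mathbb El^2=2\operatorname{tr}\Sigma_x\int_0^1\bar K^2$. The map $\pi_x:\mathcal N_x\to\mathbb R^2$ has Jacobian $\sqrt{\det\Sigma_x}$. It follows that $c_\chi$ is the function $c$ in (4.1).

**Truncation.** Let $\mathcal D\subset\mathbb R^4$ be the closed set of pairs $(\zeta^-,\zeta^+)$ that contain a zero vector or have angle $\alpha$. For each $x$, the pair lies outside $\mathcal D$ for almost every $(\xi,\omega)$.

Given $\rho,\epsilon_1,\epsilon_2>0$, choose an admissible $\vartheta\le1$ that equals one when

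$$
|\omega|\le\rho,\qquad|\xi|\le c_1(1+\rho),\qquad\operatorname{dist}(x,\Delta^\bullet)\ge\epsilon_1,\qquad\operatorname{dist}((\zeta^-,\zeta^+),\mathcal D)\ge\epsilon_2,
$$

and that vanishes when any of these inequalities fails by a factor of two. Then $f_i=\vartheta\chi1\{x\in\mathcal S_i\}$ is admissible.

Take $\lambda_0$ large and $\eta$ small. By Lemma 3, for large $T$ and on $\mathcal G_\eta$, both the row and the column flag for pair $i$ equal $\chi1\{x\in\mathcal S_i\}$ whenever $\psi_s(\vartheta)>0$. Hence

$$
0\le N_i-S_n(f_i)\le\mathcal E:=\delta\sum_s\{1-\psi_s(\vartheta)\}1_{A_s}. \tag{A.8}
$$

The same $\mathcal E$ bounds the scaled number of disagreements between rows and columns.

For any $\varepsilon>0$, the cutoffs can be chosen so that

$$
\limsup_{s\to\infty}\ s\,\mathbb E\big[\{1-\psi_s(\vartheta)\}1_{A_s}\big]\le\varepsilon. \tag{A.9}
$$

To see this, split the expectation into four parts.

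1. Paths with $|\omega_s|>\rho$ contribute $\lesssim\mathbb E[(1+|\omega_0|)^2;\,|\omega_0|>\rho]$, by Lemma 1(a).
2. Among the rest, points with $\operatorname{dist}(B(s),\Delta^\bullet)\le2\epsilon_1|B(s)|$ contribute $\lesssim\epsilon_1(1+\rho)^2$, by Lemma 1(b).
3. Points in any fixed ball contribute nothing in the limit, since their probability is $O(s^{-\nu/2})$.
4. At the remaining points, only the condition involving $\epsilon_2$ can fail. By (A.2) for indicators, their contribution tends to zero with $\epsilon_2$.

Choosing $\rho$, then $\epsilon_1$, then $\epsilon_2$ proves (A.9).

**Proof of Theorem 1.** By (A.9), $\limsup\mathbb E\mathcal E/\log n\le\varepsilon$. Together with (A.7), this proves (ii).

For (i), apply Theorem 5 to $\sum_i\gamma_if_i$ and use (A.8). Then let $\varepsilon\to0$, with $\rho\to\infty$ and $\epsilon_1,\epsilon_2\to0$. By dominated convergence, $c_{f_i}\to c\,1_{\mathcal S_i}$ boundedly, which gives the stated limit.

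For (iii), fix an integer $L\ge4$. Every date in a run longer than $2Lm+1$ has another flagged date exactly $Lm$ periods away. On $\mathcal G_\eta$ we thus have

$$
N_i\le(2L+1)\mathcal M_i+2\delta\sum_s1_{A_s\cap A_{s+L}} .
$$

By the Markov property at $s+2$, the last term has mean $O(L^{-1}\log n)$. The limit of $N_i/\log n$ in (i) has no atom at zero, because $c\ge c_0$ and $\mu(\mathcal S_i)>0$. Taking $L$ large proves (iii). ∎

**Proof of Theorem 3.** Restrict (A.8) to $s\ge an-1$, and call the error term $\mathcal E(a)$. By (A.9), $\limsup\mathbb E\mathcal E(a)\le\varepsilon\log(1/a)$. Markov's inequality gives

$$
\limsup\ \log n\cdot P\{\mathcal E(a)>\sqrt\varepsilon\log n\}\le\sqrt\varepsilon\log(1/a).
$$

Also $P(\mathcal G_\eta^c)=o(1/\log n)$. Apply the second part of Theorem 5 to $f_i$, at level $v$ for a lower bound and at level $v-\sqrt\varepsilon$ for an upper bound. Then let $\varepsilon\to0$. ∎

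### A.5 Proof of Theorem 2

When $\Omega=I$, we have $\Sigma_x=I_2$ and $c=c_0$. By Theorem 1, it remains to show that $\mu(\mathcal S)=d(d-1)$.

Let $\kappa=|k-r|$. On the chamber $\sigma_1>\dots>\sigma_d>0$, the singular values of $B(1)$ have density $\phi=\mathcal V\,\mathcal W$, where

$$
\mathcal V=\prod_{i<j}(\sigma_i^2-\sigma_j^2),\qquad \mathcal W=\text{const}\cdot\prod_i\sigma_i^\kappa e^{-\sigma_i^2/2}.
$$

The vector of singular values is 1-Lipschitz in the Frobenius norm, so $\operatorname{dist}(y,\Delta)=\min_i(\sigma_i-\sigma_{i+1})/\sqrt2$. This is the distance from $\sigma$ to the nearest wall $\{\sigma_i=\sigma_{i+1}\}$. The density $\phi$ vanishes on these walls. Writing $\partial_\perp$ for the inward normal derivative, (A.4) and a first-order expansion give

$$
\mu(\mathcal S)=\lim_{\epsilon\to0}2\epsilon^{-2}P\{\operatorname{dist}(B(1),\Delta)\le\epsilon\}=\sum_{i<d}\int_{\sigma_i=\sigma_{i+1}}\partial_\perp\phi .
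$$

The right side is the inward flux of the field $\mathcal W\nabla\mathcal V$ through these walls. The flux through $\{\sigma_d=0\}$ is zero, because $\mathcal V$ is even in $\sigma_d$.

The expression $\sum_i(\partial_i^2+\kappa\sigma_i^{-1}\partial_i)\mathcal V$ is an antisymmetric polynomial in $\sigma_1^2,\dots,\sigma_d^2$. Its degree is below that of the Vandermonde determinant, so it vanishes. Since $\mathcal V$ is homogeneous of degree $d(d-1)$,

$$
\operatorname{div}(\mathcal W\nabla\mathcal V)=-\mathcal W\sum_i\sigma_i\partial_i\mathcal V=-d(d-1)\phi .
$$

The divergence theorem shows that the inward flux is $d(d-1)$. ∎

### A.6 Proof of Theorem 4

(i) By Lemma 2, a flag for $i=r$ on $\mathcal G_\eta$ requires $\sigma_r(B(s))\lesssim1+|\omega_s|$. The matrices of rank below $r$ form an algebraic set of codimension $k-r+1$. By Lemma 1(a), this requirement has probability $O((1+s)^{-(k-r+1)/2})$. Summing over $s$ gives both bounds.

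(ii) Work on $\mathcal G_\eta$, with $|\omega_s|\le\rho$ and $\sigma_r(B(s))\ge\lambda$, and define $\eta'$ as in Lemma 3. On either side, let $\bar X=\sum_jw_jX_j$. Then

$$
M=\bar X\bar X^\top+\sum_jw_j(X_j-\bar X)(X_j-\bar X)^\top .
$$

The matrix $\bar X$ is within $\eta$ of a matrix of rank $r$. Hence $M=A+H$, where $A$ is the best rank-$r$ approximation of $\bar X\bar X^\top$ and

$$
H=\bar R\Lambda^\pm\bar R^\top+O(\eta'),\qquad
\Lambda^\pm=\int_0^12K(v)\{\omega_s(1\pm v)-Z^\pm\}\{\omega_s(1\pm v)-Z^\pm\}^\top dv .
$$

The nonzero eigenvalues of $A$ are $\gtrsim\lambda^2$, and its range is within $O(1/\lambda)$ of that of $\bar RB(s)$.

Let $P$ project on the eigenvectors of $M$ beyond the first $r$. Weyl's inequality gives $MP=O(1)$, so $AP=O(1)$. Thus $P$ is within $O(\lambda^{-2})$ of the projection on $\ker A$, and $PAP=O(\lambda^{-2})$. If $U_\perp$ is an orthonormal basis for the complement of the column space of $B(s)$, it follows that

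$$
PMP=\bar RU_\perp G^\pm U_\perp^\top\bar R^\top+O(\eta'),\qquad G^\pm=U_\perp^\top\Lambda^\pm U_\perp . \tag{A.10}
$$

Given the past at time $s$, the matrices $G^-$ and $G^+$ are independent and orthogonally invariant, with laws that do not depend on $s$. By the Karhunen–Loève expansion, each is an infinite sum of independent Gaussian outer products with positive weights. Each therefore has a density, and has distinct positive eigenvalues almost surely. Up to signs, their eigenvector frames are independent and Haar distributed.

Let $\chi_s$ be the flag computed from $G^\pm$ in positions $i-r$ and $i-r+1$. Its conditional mean is $P\{2(O_{12}^2+O_{21}^2)>\tau\}$, and it is determined by time $s+2$. Flags at least two units apart are thus uncorrelated, and their average converges to this mean in $L^2$.

The variable $O_{12}^2+O_{21}^2$ has no atoms, being a nonconstant analytic function on each component of the orthogonal group. By (A.10), the probability that $\mathcal G_\eta$ holds and the actual flag differs from $\chi_s$ can be made arbitrarily small. It suffices to take $\rho$ large, then $\eta$ small and $\lambda$ large, and then $s$ and $T$ large. Averaging over test dates and using (A.7) completes the proof. ∎
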